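# Jump–diffusion Markov processes on orthogonal groups: a short proof of the ergodic result

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orientations of an unknown number of rigid objects form a point of $\mathcal X=\bigcup_{k\ge0}\mathrm{SO}(3)^k$. Srivastava, Grenander, Jensen and Miller (2002) sample a posterior $\mu$ on this space with a process that diffuses within each $\mathrm{SO}(3)^k$ and jumps between them. Suppose that the posterior energy is smooth, and that the jumps have bounded intensity, are balanced with respect to $\mu$, and connect the subspaces. Their main result is that $\mu$ is then the only stationary probability measure and that, from every initial distribution, the law of the process converges to $\mu$ in total variation and time averages of bounded measurable functions converge almost surely. We give a short proof, which does not need their locality and continuity conditions on the jumps. Positivity of the transition probabilities comes from translating the diffusion path along the group, and convergence comes from a single $L^1$ inequality. No recurrence theory, heat kernel theory or ergodic theorem is assumed.

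*MSC:* 60J25; 60J60; 60J76

*Keywords:* Jump–diffusion processes; Rotation group; Ergodicity; Doeblin's argument; Pose estimation

## 1. Introduction

A system that recognizes objects in an image has to decide how many there are and how each is oriented. In the Bayesian treatment of Srivastava et al. (2002), referred to below as SGJM, both questions are answered by a posterior $\mu$ on $\mathcal X=\bigcup_{k\ge0}\mathcal X_k$, where $\mathcal X_k=\mathrm{SO}(3)^k$. Integrals under $\mu$ are rarely available in closed form. Following Grenander and Miller (1994), SGJM estimate them along the path of a Markov process $X(t)$, in which a Langevin diffusion adjusts the orientations and jumps change their number. The method rests on the limit

$$
\frac1T\int_0^T f(X(t))\,dt\longrightarrow\int_{\mathcal X} f\,d\mu\qquad\text{almost surely as }T\to\infty, \tag{1}
$$

for every bounded measurable $f$ and every initial distribution.

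Their main result (Theorem 5 and Lemma 2 of SGJM) has two parts. First, for a smooth energy and a bounded jump intensity, a balance condition on the jumps makes $\mu$ stationary. Second, if the jumps also connect the subspaces, then $\mu$ is the only stationary probability measure, the law of $X(t)$ converges to it in total variation, and Eq. (1) holds. SGJM obtain the first part from the theory of martingale problems and semigroup perturbations in Ethier and Kurtz (1986). For the second they use positivity of fundamental solutions, Harris recurrence, and the limit theorems of Meyn and Tweedie (1993) and Azéma et al. (1967).

We prove both parts directly, as Theorems 3 and 4 below. The transition kernel is an average of products of kernels that preserve $\mu$, which gives stationarity. A translation of the diffusion path shows that this kernel has a positive density $p$ with respect to $\mu$. Convergence then follows on integrating the inequality

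$$
|p-\varepsilon|\le p-\varepsilon+2\varepsilon\,1_{\{p<\varepsilon\}},\qquad p\ge0,\ \varepsilon>0. \tag{2}
$$

Apart from measure theory and the rules of Itô calculus, we use only the following two textbook facts. Neither involves ellipticity or long-time behavior.

**Theorem 1** (Ikeda and Watanabe, 1989, Chapter V, Sections 1–3; Karatzas and Shreve, 1991, Section 3.5).

1. *(Backward equation.) Let $U_0,\dots,U_d$ be smooth vector fields on a compact manifold without boundary. From each starting point $s$, the Stratonovich equation $d\xi=U_0(\xi)\,dt+\sum_{i\ge1}U_i(\xi)\circ dW_i$ has a solution, which is unique in law and Markov. For smooth $f$, the function $u(t,s)=\mathbb E_sf(\xi_t)$ is smooth for $t\ge0$ and satisfies $\partial_tu=(U_0+\frac12\sum_{i\ge1}U_i^2)u$.*
2. *(Girsanov.) If $W$ is a standard Brownian motion and $b$ is bounded, continuous and adapted, then $W_u+\int_0^ub_v\,dv$, $0\le u\le t$, is a standard Brownian motion under an equivalent probability measure.*

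There is a large literature on samplers of varying dimension, including the reversible jumps of Green (1995) and the jump–move processes of Lavancier et al. (2025), who give conditions for geometric convergence. That equivalent transition probabilities and a stationary law force convergence is Doob's (1948) theorem. It has been reproved by operator methods (Gerlach and Nittka, 2012) and by coupling (Kulik and Scheutzow, 2015). In a related direction, Asmussen and Glynn (2011) deduce Harris recurrence from the ergodic theorem.

The work closest to our convergence step is Forré (2026), who treats a wider class of chains. As we do, he adapts Doeblin's argument to a bounded class preserved by the dynamics, and he reaches general initial laws by truncating a density. His proof establishes a uniform overlap bound, renormalizes the positive and negative parts of a signed measure, and argues by contradiction. It quotes Birkhoff's theorem for the strong law. In our setting Eq. (2) replaces those three steps and gives an explicit bound, and the strong law is proved in a few lines.

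Several other ingredients are borrowed. The estimate obtained from Eq. (2) is an $L^1$ analogue of the weak Poincaré inequalities of Röckner and Wang (2001); see also Andrieu et al. (2022). The expansion of the transition kernel combines uniformization (Jensen, 1953) with the perturbation series of Phillips (1953). Translating paths by means of Girsanov's theorem is the usual route to quasi-invariance on a Lie group (see Üstünel, 2010, Section 13.6). The running maximum in the proof of Eq. (1) is the device of Garsia (1965).

Section 2 fixes the posterior. Section 3 treats the diffusion on one subspace, and Section 4 adds the jumps and proves the main result. Section 5 applies it to a birth and death algorithm.

## 2. Bayesian setting for target recognition

Let $\gamma_k$ be the Haar probability measure on $\mathcal X_k$, where $\mathcal X_0$ is a single point. The prior and the image likelihood enter only through the posterior energy $H:\mathcal X\to\mathbb R$. Throughout, $H$ is smooth on each $\mathcal X_k$ and $Z=\sum_k\int_{\mathcal X_k}e^{-H}d\gamma_k$ is finite. The posterior is

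$$
\mu(F)=\frac1Z\sum_{k\ge0}\int_{F\cap\mathcal X_k}e^{-H}\,d\gamma_k .
$$

Two measures are *equivalent* if they have the same null sets. Thus $\mu$ and $\gamma_k$ are equivalent on $\mathcal X_k$.

For a Markov kernel $P$ we write $Pf(s)=\int f(r)P(s,dr)$ and $\nu P=\int P(s,\cdot)\,\nu(ds)$. The norm of $L^1(\mu)$ is $\|\cdot\|_1$, and $x^\pm=\max(\pm x,0)$.

## 3. Diffusions on a subspace $\mathrm{SO}(3)^k$

Regard $\mathcal X_k$ as a group of block diagonal matrices. Its Lie algebra $\mathfrak g$ consists of the block diagonal skew-symmetric matrices, with inner product $\operatorname{tr}(a^Tb)$. The elementary geometry we need is collected in Appendix A. For an orthonormal basis $e_1,\dots,e_{3k}$ of $\mathfrak g$, put

$$
Y_if(s)=\frac d{du}f(se^{ue_i})\Big|_{u=0},\qquad \nabla H=\sum_i(Y_iH)\,e_i .
$$

With $W$ a standard Brownian motion in $\mathfrak g$, the diffusion and its generator are

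$$
d\xi_t=\xi_t\circ\big(\sqrt2\,dW_t-\nabla H(\xi_t)\,dt\big),\qquad A^d=\sum_i\big(Y_i^2-(Y_iH)Y_i\big). \tag{3}
$$

This is the generator used throughout the proofs of SGJM. It requires the factor $\sqrt2$, which appears in their Eq. (1) but is missing from their Eq. (10).

Let $D_t$ be the Markov kernel on $\mathcal X$ that runs this diffusion for time $t$ in the current subspace. On $\mathcal X_0$ it does nothing.

**Theorem 2.** *For every $t\ge0$, $\mu D_t=\mu$.*

**Proof.** For smooth $\varphi$ on $\mathcal X_k$ we have $e^{-H}A^d\varphi=\sum_iY_i(e^{-H}Y_i\varphi)$, and each term on the right has Haar integral zero. By Theorem 1(1), for smooth $f$ on $\mathcal X_k$,

$$
\frac d{dt}\int_{\mathcal X_k}D_tf\,d\mu=\int_{\mathcal X_k}A^dD_tf\,d\mu=0 .
$$

Hence $D_t$ preserves the restriction of $\mu$ to each subspace. $\square$

**Lemma 1.** *For every $t>0$ and $s\in\mathcal X_k$, the measure $D_t(s,\cdot)$ is equivalent to $\gamma_k$.*

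**Proof.** Start $\xi$ at $s$. Given $g\in\mathcal X_k$, write $g=e^{ta}$ with $a\in\mathfrak g$, and set $\eta_u=\xi_ue^{ua}$. Then $\eta_0=s$ and $\eta_t=\xi_tg$. By the product rule,

$$
d\eta_u=\eta_u\circ\big(\sqrt2\,d\widetilde W_u-\nabla H(\eta_u)\,du\big),
$$

where

$$
d\widetilde W_u=e^{-ua}\,dW_u\,e^{ua}+\tfrac1{\sqrt2}\big(a+\nabla H(\eta_u)-e^{-ua}\nabla H(\xi_u)e^{ua}\big)\,du .
$$

The first term defines a standard Brownian motion, because conjugation by $e^{ua}$ is an orthogonal map of $\mathfrak g$. The second is a bounded drift. By Theorem 1(2), there is an equivalent probability measure under which $\eta$ solves Eq. (3) on $[0,t]$, so that $\xi_tg$ has law $D_t(s,\cdot)$. Thus, for every $g$ and every measurable $F\subset\mathcal X_k$,

$$
D_t(s,F)=0\iff\mathbb P(\xi_tg\in F)=0 .
$$

Fubini's theorem and the invariance of Haar measure give $\int\mathbb P(\xi_tg\in F)\,\gamma_k(dg)=\gamma_k(F)$. The integrand is zero for all $g$ if $D_t(s,F)=0$, and positive for all $g$ otherwise. $\square$

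## 4. Jump–diffusion process on the full space $\mathcal X$

The jumps are specified by a bounded measurable intensity $q\ge0$ and a Markov kernel $Q$ on $\mathcal X$. Put

$$
A^jf=q\,(Qf-f),\qquad A=A^d+A^j ,
$$

and let $\mathcal D$ be the set of smooth functions that vanish outside finitely many subspaces. A *jump–diffusion process* is a right-continuous Markov process $X(t)$ with generator $A$, in the sense that its transition kernels satisfy

$$
P_tf=f+\int_0^tP_uAf\,du,\qquad f\in\mathcal D. \tag{4}
$$

In particular, this covers the process of SGJM. We write $\mathbb P_\nu$ for the law of the path when $X(0)$ has distribution $\nu$, and $\mathbb P_s$ when $X(0)=s$.

Fix $\lambda>0$ with $\lambda\ge\sup q$, and define a Markov kernel

$$
K(s,\cdot)=\Big(1-\frac{q(s)}\lambda\Big)\delta_s+\frac{q(s)}\lambda\,Q(s,\cdot),
$$

so that $A^j=\lambda(K-I)$. To construct a jump–diffusion process, run the diffusion and apply $K$ whenever an independent Poisson clock of rate $\lambda$ rings. In Itô's formula the diffusion contributes $A^df$ and the rings contribute $\lambda(Kf-f)$, which gives Eq. (4). The next lemma shows that every jump–diffusion process has the transition kernels of this one.

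**Lemma 2.** *With the term $n=0$ read as $D_t$,*

$$
P_t=e^{-\lambda t}\sum_{n\ge0}\lambda^n\int_{0<t_1<\dots<t_n<t}D_{t_1}KD_{t_2-t_1}K\cdots KD_{t-t_n}\,dt_1\cdots dt_n . \tag{5}
$$

**Proof.** For $f\in\mathcal D$, the function $f_u=e^{\lambda u}D_{t-u}f$ satisfies $(\partial_u+A)f_u=\lambda Kf_u$, by Theorem 1(1). The time-dependent form of Eq. (4), recalled in Appendix B, gives

$$
e^{\lambda t}P_t=D_t+\lambda\int_0^te^{\lambda u}P_uKD_{t-u}\,du
$$

on $\mathcal D$. Since $\mathcal D$ determines finite measures, this is an identity of kernels. Substituting it into itself repeatedly shows that $P_t$ dominates every partial sum in Eq. (5). Both sides of Eq. (5) have total mass one, so they are equal. $\square$

We can now prove the first part of the main result.

**Theorem 3.** *Let $H$ be as in Section 2, and let $q$ be bounded. If the jumps satisfy the balance condition*

$$
q(s)\,\mu(ds)=\int_{\mathcal X}q(r)\,Q(r,ds)\,\mu(dr), \tag{6}
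$$

*then $\mu$ is a stationary measure of $X(t)$.*

**Proof.** Eq. (6) says that $\mu K=\mu$. Together with Theorem 2, this shows that every product in Eq. (5) preserves $\mu$. The kernel $P_t$ is an average of these products. $\square$

For the second part, write $k\to l$ if $q(s)Q(s,\mathcal X_l)>0$ on a subset of $\mathcal X_k$ of positive Haar measure. Call $\mathcal X$ *connected under the jumps* if every index can be reached from every other by finitely many arrows. SGJM take $q$ and $s\mapsto Q(s,\cdot)$ to be continuous (see their Theorem 4). In that case the set where $q(s)Q(s,\mathcal X_l)>0$ is open. So $k\to l$ holds as soon as a jump to $\mathcal X_l$ is possible from one point of $\mathcal X_k$, and their connectedness assumption implies ours.

**Lemma 3.** *If $\mathcal X$ is connected under the jumps, then $P_t(s,\cdot)$ is equivalent to $\mu$ for all $t>0$ and $s\in\mathcal X$.*

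**Proof.** If $\mu(F)=0$, then $D_u1_F\equiv0$ for $u>0$, by Lemma 1. Every product in Eq. (5) ends in such a factor, so $P_t(s,F)=0$.

If $\mu(F)>0$, choose $k_0\to\dots\to k_n$, with $n\ge0$, such that $s\in\mathcal X_{k_0}$ and $\mu(F\cap\mathcal X_{k_n})>0$. Suppose that $\varphi\ge0$ is positive on a non-null subset of $\mathcal X_{k_j}$. By Lemma 1, $D_u\varphi>0$ everywhere on $\mathcal X_{k_j}$ for $u>0$. If $j\ge1$, it follows that $KD_u\varphi>0$ on a non-null subset of $\mathcal X_{k_{j-1}}$. Start with $\varphi=1_F$ and read the $n$th product in Eq. (5) from right to left. Its value at $(s,F)$ is positive for all $0<t_1<\dots<t_n<t$, so $P_t(s,F)>0$. $\square$

**Theorem 4.** *Under the assumptions of Theorem 3, suppose that $\mathcal X$ is connected under the jumps. Then, for every initial distribution $\nu$:*

1. *$\sup_F|\nu P_t(F)-\mu(F)|\to0$ as $t\to\infty$. In particular, $\mu$ is the only stationary probability measure.*
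2. *For every bounded measurable $f$, Eq. (1) holds $\mathbb P_\nu$-almost surely.*

**Proof.** 1. By Lemma 3 and Fubini's theorem, the measure $\mu(ds)P_1(s,dr)$ is equivalent to $\mu\otimes\mu$. Let $p(s,r)>0$ be its density. Stationarity gives $\int p(s,r)\,\mu(ds)=1$ for almost every $r$, and positivity gives

$$
\delta(\varepsilon):=(\mu\otimes\mu)\{p<\varepsilon\}\longrightarrow0\qquad\text{as }\varepsilon\downarrow0 .
$$

Let $\mathcal C$ be the class of measurable $\varphi$ with $|\varphi|\le1$ and $\int\varphi\,d\mu=0$. Every $P_t$ maps $\mathcal C$ into itself. Take $\varphi\in\mathcal C$ and $0<\varepsilon<1$. Because $\varphi$ has mean zero,

$$
P_1\varphi(s)=\int\big(p(s,r)-\varepsilon\big)\,\varphi(r)\,\mu(dr)\qquad\text{for almost every }s .
$$

Take absolute values, apply Eq. (2), and integrate in $s$. This gives

$$
\|P_1\varphi\|_1\le(1-\varepsilon)\|\varphi\|_1+2\varepsilon\,\delta(\varepsilon). \tag{7}
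$$

Iterating Eq. (7), starting from $P_{t-\lfloor t\rfloor}\varphi\in\mathcal C$, we get $\|P_t\varphi\|_1\le(1-\varepsilon)^{\lfloor t\rfloor}+2\delta(\varepsilon)$.

By Lemma 3, $\nu P_1$ has a density $h$ with respect to $\mu$. Choose $\varphi=1_F-\mu(F)$. For any $C>0$ we have $h\le C+(h-C)^+$, and therefore

$$
|\nu P_{t+1}(F)-\mu(F)|=\Big|\int h\,P_t\varphi\,d\mu\Big|\le C\big[(1-\varepsilon)^{\lfloor t\rfloor}+2\delta(\varepsilon)\big]+\int(h-C)^+d\mu . \tag{8}
$$

The right side does not depend on $F$. Let $t\to\infty$, then $\varepsilon\downarrow0$, then $C\to\infty$. This proves the convergence, and applying it to a stationary $\nu$ gives $\nu=\mu$.

2. Fix $c>\int f\,d\mu$, and put

$$
S_n=\int_0^n\big(f(X(t))-c\big)\,dt,\qquad M_n=\max_{1\le j\le n}S_j,\qquad B=\Big\{\limsup_nS_n/n\le0\Big\}.
$$

We first show that $\beta:=\mathbb P_\mu(B)$ is positive. Let $\theta$ shift paths by one unit of time. It preserves $\mathbb P_\mu$, and

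$$
M_n\le M_{n+1}=S_1+M_n^+\circ\theta .
$$

Taking expectations yields $\mathbb E_\mu M_n^-\ge-\mathbb E_\mu S_1=c-\int f\,d\mu>0$. The bounded variables $M_n^-$ decrease to $(\sup_{j\ge1}S_j)^-$. Hence $\sup_{j\ge1}S_j<0$ with positive probability, and so $\beta>0$.

The event $B$ is invariant under $\theta$. By the Markov property, $\psi(s)=\mathbb P_s(B)$ satisfies $\psi=P_n\psi$ for all $n$. Part 1 gives $P_n\psi(s)\to\int\psi\,d\mu=\beta$ for every $s$, so $\psi\equiv\beta$. Using the Markov property again,

$$
\mathbb P_\nu\big(B\mid X(u),\,u\le n\big)=\psi(X(n))=\beta\qquad\text{for every }n .
$$

Thus $B$ is independent of every initial segment of the path. These segments generate the $\sigma$-field of the whole path, so $B$ is independent of itself. Since $\beta>0$, we conclude that $\mathbb P_\nu(B)=\beta=1$.

Now let $c$ decrease to $\int f\,d\mu$ along a sequence, and repeat the argument for $-f$. This proves Eq. (1) for integer $T$. Since $f$ is bounded, it holds for real $T$ as well. $\square$

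Theorems 3 and 4 contain Theorem 5 and Lemma 2 of SGJM. We have not assumed that the jumps are local, that $q$ or $Q$ is continuous, or that $q$ vanishes at infinity.

## 5. A jump–diffusion algorithm

We finish with Metropolis births and deaths, as in Section 5 of SGJM. For $s\in\mathcal X_k$ and $r\in\mathcal X_1$, let $[s,r]\in\mathcal X_{k+1}$ be their concatenation. Split $H=E+V$ into smooth likelihood and prior energies, and assume that

$$
V([s,r])=V(s)+v(r\,|\,s),\qquad\int e^{-v(r|s)}\,\gamma_1(dr)=w
$$

for a constant $w>0$. Put $\lambda=1+1/w$.

**Algorithm 1.** From any initial state, repeat the following steps.

1. Follow Eq. (3) for an independent exponential time of rate $\lambda$. Call the resulting state $s$.
2. With probability $1/\lambda$, propose $s'=[s,r]$, with $r$ drawn from $w^{-1}e^{-v(r|s)}\gamma_1(dr)$. Otherwise propose the state $s'$ obtained by deleting the last component of $s$, with $s'=s$ if $s\in\mathcal X_0$.
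3. Move to $s'$ with probability $e^{-(E(s')-E(s))^+}$, and otherwise remain at $s$.

The rejections in step 3 turn the constant clock rate into the state-dependent intensity $q$.

**Corollary 1.** *Under these assumptions and those of Section 2, the process generated by Algorithm 1 satisfies the conclusions of Theorems 3 and 4.*

**Proof.** The intensity is at most $\lambda$. Births and deaths are accepted with positive probability, so $k\to k+1$ and $k+1\to k$ for all $k$. Under $\mu$, the rate of births $s\to[s,r]$ and the rate of deaths $[s,r]\to s$ are both

$$
\frac1{wZ}\exp\big(-\max\{E(s),E([s,r])\}-V([s,r])\big)\,\gamma_k(ds)\,\gamma_1(dr).
$$

So the measure $\mu(ds)q(s)Q(s,ds')$ is symmetric. Equality of its two marginals is Eq. (6). $\square$

## 6. Conclusion

For a smooth energy and bounded, balanced jumps that connect the subspaces, the ergodic result of SGJM follows from the expansion (5), the translation argument of Lemma 1, and the inequality (7). The bound (8) expresses the distance to equilibrium through the lower tail of the transition density $p$ and the upper tail of $h$. A numerical rate for a particular imaging model would require estimates of these tails, which we have not attempted.

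## Appendix A. Geometry of $\mathrm{SO}(3)^k$

Section 3 uses three facts.

1. Every $g\in\mathcal X_k$ is the exponential of an element of $\mathfrak g$, because each block of $g$ is a rotation about an axis.
2. Conjugation by $g$ maps $\mathfrak g$ to itself and preserves $\operatorname{tr}(a^Tb)$, because $g^{-1}=g^T$.
3. For smooth $\varphi$, $\int Y_i\varphi\,d\gamma_k=0$. Indeed, Haar measure on a compact group is invariant on both sides, so $\int\varphi(se^{ue_i})\,\gamma_k(ds)$ does not depend on $u$.

## Appendix B. Time-dependent form of Eq. (4)

Let $f_u(s)$ be smooth in $(u,s)\in[0,t]\times\mathcal X$ and vanish outside a fixed finite union of subspaces. Then $\dot f_u=\partial_uf_u$ lies in $\mathcal D$, and Eq. (4) gives $P_t\dot f_u=P_u\dot f_u+\int_u^tP_vA\dot f_u\,dv$. Integrating over $u$ and exchanging the two integrals,

$$
P_t(f_t-f_0)=\int_0^tP_u\dot f_u\,du+\int_0^tP_vA(f_v-f_0)\,dv .
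$$

Adding Eq. (4) for $f_0$ gives the formula used in Lemma 2:

$$
P_tf_t-f_0=\int_0^tP_u(\partial_u+A)f_u\,du .
$$
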